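\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inter}{\operatorname{int}}

\begin{document}

\title{Quasi-polynomial amenability of iterated analytic interval maps at almost every input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ be a nonconstant real analytic self-map of a compact interval contained in $(0,\infty)$, and let $f^n$ be its $n$th iterate. We prove that, at almost every input and for all large $n$, the function $f^n$ is amenable, its factorizations into two iterates are compatible, and its evaluation by floating point iteration is forward stable, all with constant $\exp(C\log^{2N+2}n)$. Here $C$ depends on $f$, and $N$ counts the critical points that do not converge to an attracting cycle. No hyperbolicity and no invariant measure are assumed. The proof also shows that almost every point outside the basins of the attracting cycles has nonnegative lower Lyapunov exponent. The amenability constant cannot be made polynomial: for a certain quadratic map and almost every input, it is at least $\exp(c\log^2n/\log\log n)$ for infinitely many $n$.
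\end{abstract}

\section{Introduction}

A condition number measures the effect of an infinitesimal change in the input. In practice it is used to predict the effect of finite errors, committed at every step of a computation. Beltr\'an, Noferini and Vannieuwenhoven \cite{BNV} isolated two hypotheses, {\em amenability} and {\em compatibility}, under which this prediction survives the composition of two algorithms. Beltr\'an \cite{Beltran} turned both into simple tests for real analytic functions of one variable.

The most familiar long composition of univariate functions is the loop
\begin{quote}
\begin{center}
repeat $n$ times: $\quad x\leftarrow f(x)$.
\end{center}
\end{quote}
Here what matters is how the constants grow with $n$. The composition theorem of \cite{BNV} does not answer this, since it loses a factor at each use. The loss can be real. An orbit that passes near a critical point has a small derivative, and hence a small condition number, while errors may still be amplified afterwards. For a quadratic polynomial this already forces exponential constants at some inputs (Section \ref{sec:cheb}). We are led to ask: does the condition number of $f^n$ predict the error of the loop at {\em almost every} input, whatever the dynamics of $f$ may be?

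We show that it does, up to a quasi-polynomial factor in $n$, for every nonconstant real analytic self-map of a compact interval in $(0,\infty)$. In terms of precision, a polylogarithmic number of guard digits suffices. We also show that amenability with polynomial constants, which is the standard of \cite{BNV} for families of problems, can fail almost everywhere.

The core of the proof is a lower bound for derivatives along typical orbits, and the closest earlier results come from dynamics. Przytycki \cite{Przytycki} proved that invariant measures on the Julia set of a rational map have nonnegative Lyapunov exponent. Nowicki and Sands \cite{NS} proved that the critical value of a unimodal map with negative Schwarzian derivative and no periodic attractor has nonnegative lower exponent. Levin, Przytycki and Shen \cite{LPS} treated the critical value, and almost every point of the Julia set, for complex polynomials with a single critical point. These results exclude exponential decay of the derivative. Our bound is quasi-polynomial, allows any number of critical points, and holds for Lebesgue almost every point outside the attracting basins, even if such points are typical for no invariant measure. We are not aware of an earlier bound of this kind. On the numerical side, Spandl \cite{Spandl} relates the number of digits lost per iteration to the Lyapunov exponent.

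We now fix the definitions, which are pointwise versions of those in \cite{Beltran,BNV}.

\subsection{The condition number of an iterate}
Throughout, $I\subset(0,\infty)$ is a compact interval, $U\subset(0,\infty)$ is an open interval containing $I$, and
\[
f:U\to(0,\infty)\ \text{ is real analytic and nonconstant, with } f(I)\subseteq I.
\]
We write $f^n$ for the $n$th iterate, $Df^n$ for its derivative, and $|A|$ for the Lebesgue measure of a set $A$. Errors are measured with the relative distance $\dist(x,y)=|\log(x/y)|$. The corresponding condition number is
\[
\kappa(f^n,x)=\frac{|x\,Df^n(x)|}{|f^n(x)|},\qquad \mu(f^n,x)=1+\kappa(f^n,x).
\]

\subsection{Computed orbits}
A {\em computed orbit} of $x$ with error $u>0$ is a sequence $\hat x_0,\hat x_1,\dots$, continued as long as it stays in $U$, such that
\[
\dist(\hat x_0,x)\le u,\qquad \dist(\hat x_{k+1},f(\hat x_k))\le u .
\]
The errors are otherwise arbitrary. Near $I$ the condition number of $f$ is bounded. Hence any forward stable algorithm for $f$ produces such a sequence there, with $u$ a fixed multiple of the unit roundoff.

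\subsection{Amenability, compatibility and forward stability at a point}
\begin{definition}\label{def:main}
Let $x\in I$, $n\ge1$, $K\ge1$ and $\mu=\mu(f^n,x)$.
\begin{enumerate}
\item $f^n$ is {\em $K$-amenable at $x$} if, whenever $\dist(x,y)<1/(K\mu)$, the value $f^n(y)$ is defined and $\mu(f^n,y)\le K\mu$.
\item The factorizations of $f^n$ are {\em $K$-compatible at $x$} if
\[
\mu(f^{n-k},f^k(x))\,\mu(f^k,x)\le K\mu\qquad(0\le k\le n).
\]
\item The $n$-step iteration is {\em $K$-forward stable at $x$} if, for $u\le 1/(K\mu)$, every computed orbit of $x$ with error $u$ stays in $U$ up to time $n$ and satisfies
\[
\dist(\hat x_n,f^n(x))\le K\mu u .
\]
\end{enumerate}
\end{definition}
Each property is preserved when $K$ increases.

\section{Results for iterated maps}
A cycle of period $p$ through $y$ is {\em attracting} if $|Df^p(y)|<1$. Let $X$ be the set of points of $I$ whose orbit does not converge to an attracting cycle. It is compact and $f(X)\subseteq X$. Let $N$ be the number of critical points of $f$ in $X$. The three theorems below are proved in Section \ref{sec:proofs}.

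\subsection{Stability at almost every input}
\begin{theorem}\label{th:main}
There is a constant $C$, depending only on $f$ and $I$, with the following properties.
\begin{enumerate}
\item For every $n\ge2$ and $0<\epsilon<1$ there is a set $E$ with $|E|\le\epsilon$ such that the three properties in Definition \ref{def:main} hold at every $x\in X\setminus E$ with
\[
K=\exp\bigl(C\log^{2N+1}n\cdot\log(n/\epsilon)\bigr).
\]
\item At every $x\in I\setminus X$ they hold with a constant $K$ that depends on $x$ but not on $n$.
\end{enumerate}
Consequently, for almost every $x\in I$ and all $n\ge n_0(x)$, they hold with $K=\exp(3C\log^{2N+2}n)$.
\end{theorem}

\subsection{Derivatives along typical orbits}
Theorem \ref{th:main} rests on the fact that no segment of a typical orbit in $X$ contracts much.
\begin{theorem}\label{th:derivative}
There is a constant $C$, depending only on $f$ and $I$, such that for every $n\ge2$ and $0<\epsilon<1$, all $x\in X$ outside a set of measure at most $\epsilon$ satisfy
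\[
\kappa(f^{k-j},f^j(x))\ge\exp\bigl(-C\log^{2N+1}n\cdot\log(n/\epsilon)\bigr)\qquad(0\le j\le k\le n).
\]
\end{theorem}

\subsection{Polynomial amenability can fail}
\begin{theorem}\label{th:lower}
There are a quadratic polynomial $f$, a compact interval $I\subset(0,\infty)$ with $f(I)\subseteq I$, and $c>0$ with the following property. For almost every $x\in I$ there are infinitely many $n$ such that $f^n$ is not $K$-amenable at $x$ for any
\[
K<\exp\Bigl(c\,\frac{\log^2n}{\log\log n}\Bigr).
\]
\end{theorem}
Thus the exponent $2N+2$ cannot be replaced, for all maps, by a number smaller than $2$. We do not determine the best exponent. Also, Theorem \ref{th:lower} concerns amenability only: we do not know whether forward stability alone holds almost everywhere with polynomial constants.

\section{Some consequences}
\subsection{The precision needed to iterate a map}
\begin{corollary}
For almost every $x\in I$, all $n\ge n_0(x)$ and all $s\ge0$, every computed orbit of $x$ with error $2^{-t}$ satisfies $\dist(\hat x_n,f^n(x))\le2^{-s}$, provided that
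\[
t\ge s+\log_2\mu(f^n,x)+C\log^{2N+2}n .
\]
Here $C$ depends only on $f$ and $I$.
\end{corollary}
This is forward stability with $u=2^{-t}$. The first two terms are those predicted by the condition number. The last one pays for all the intermediate rounding errors and all the nonlinear effects.

\subsection{Lyapunov exponents and recurrence}
\begin{corollary}
For almost every $x\in X$ and all large $n$, both $|Df^n(x)|$ and the distance from $f^n(x)$ to any critical point of $f$ are at least $\exp(-C\log^{2N+2}n)$, where $C$ depends only on $f$ and $I$. In particular, almost every $x\in I$ either converges to an attracting cycle or satisfies
\[
\liminf_{n\to\infty}\frac1n\log|Df^n(x)|\ge0 .
\]
\end{corollary}
To see this, apply Theorem \ref{th:derivative} with $\epsilon=n^{-2}$ and the Borel--Cantelli lemma. The case $j=0$ bounds the derivative. The case $k=j+1$ bounds $|f'(f^j(x))|$ from below, and hence the distance to the critical points.

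\section{Some non-amenable iterations}
\subsection{Exceptional inputs}\label{sec:cheb}
The words ``almost every'' cannot be removed from Theorem \ref{th:main}. Let $f(x)=2(x-2)^2+1$ and $I=[1,3]$, so that $f^n(2+\cos\theta)=2+\cos(2^n\theta)$. For $n\ge2$ we have $f^n(2)=3$ and $\mu(f^n,2)=1$. The point $y=2+\sin(\pi/2^n)$ has $f^n(y)=1$, and its exact orbit is a computed orbit of $2$ with error $u=2^{1-n}$. If $K\le2^{n-1}$, then $K$-forward stability at $2$ would give $\log3\le Ku\le1$. So the constant at this input is exponential in $n$.

\subsection{An infinitely renormalizable quadratic map}\label{sec:quadratic}
We describe the map of Theorem \ref{th:lower}. Fix a large integer $P$ and put
\[
p_k=P+\lceil k\log(k+1)\rceil,\qquad q_0=1,\qquad q_{k+1}=p_kq_k\qquad(k\ge0).
\]
The real quadratic family realizes every sequence of unimodal renormalization types \cite[Chapter II]{MS}. Hence there are a polynomial $Q(x)=x^2+\gamma$ and closed intervals $[-2,2]\supseteq J_0\supset J_1\supset\cdots$, centered at $0$, such that:
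\begin{enumerate}
\item The intervals $Q^i(J_k)$, $0\le i<q_k$, have disjoint interiors, and $Q^{q_k}$ maps $J_k$ into $J_k$ and $\partial J_k$ into $\partial J_k$.
\item Let $g_k:[-1,1]\to[-1,1]$ be the linear rescaling of $Q^{q_k}|_{J_k}$ with $g_k(\pm1)=1$. Then $g_k$ is unimodal and
\begin{equation}\label{eq:kneading}
g_k(0)<0<g_k^i(0)\qquad(2\le i<p_k).
\end{equation}
\end{enumerate}
The critical orbit is infinite and does not converge to a cycle. By Singer's theorem \cite[Section II.6]{MS}, every cycle has multiplier of absolute value greater than $1$. We take $f(x)=Q(x-3)+3$ and $I=J_0+3$.

The mechanism is as follows. A typical orbit enters $J_k$ after $\exp(O(k\log k))$ steps, but $|J_k|\le\exp(-ck^2\log k)$. Inputs with very different condition numbers then have outputs that are extremely close to each other.

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Pullbacks of intervals}
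Until Section \ref{sec:prooflower} we work with $F=\log\circ f\circ\exp$, and keep the letters $I$ and $X$ for the logarithms of these sets. The relative distance becomes the usual distance, $\kappa$ becomes the absolute value of the derivative, and measures change by bounded factors.

Restrict $F$ to a neighborhood of $I$. Then extend it to a $C^\infty$ map $F:M\to M$ of a larger compact interval, with $F(\partial M)\subseteq\partial M$, whose critical points are interior and of finite order. Let $N'$ be their number. The letters $C,c_0,c_1,\dots$ denote positive constants that depend only on $F$ and $I$, and $C$ may change from line to line. We write $B(y,r)=(y-r,y+r)$. The {\em distortion} of a map $\varphi$ on an interval is $\sup|\varphi'|/\inf|\varphi'|$.

On $M$, the function $|F'|$ is comparable to $|\Pi|$ for a polynomial $\Pi$, say of degree $\ell-1$. Since $F$ has finitely many monotone pieces, $|F(V)|$ is comparable to $\int_V|\Pi|$, and so to $|V|\sup_V|\Pi|$, for every interval $V\subseteq M$. The equivalence of norms on polynomials of bounded degree gives
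\begin{align}
|F(V')|&\le C\,(|V'|/|V|)^{\ell}\,|F(V)| &&\text{for intervals }V\subseteq V'\subseteq M,\label{eq:doubling}\\
|F'(y)|&\le C\,|F(B(c,r))|\,|y-c|/r^2 &&\text{if }F'(c)=0,\ y\in B(c,r)\subseteq M.\label{eq:fold}
\end{align}
Moreover $|F''(y)/F'(y)|\le C/d(y)$, where $d(y)$ is the distance from $y$ to the nearest critical point or endpoint of $M$.

The only other tool is the Koebe principle \cite[Section IV.3]{MS}. It states that if $F^t$ maps an interval $T$ diffeomorphically onto $B(y,R)$ and $\sum_{j<t}|F^j(T)|\le S$, then the distortion of the inverse map on $B(y,R/2)$ is bounded in terms of $F$ and $S$ only.

Fix $n\ge2$ and $x\in X$, and write $x_k=F^k(x)$. Let $k\le n$ and $B(x_k,R)\subseteq M$. For $0\le t\le k$, let $T_t(R)$ be the component of $F^{-t}(B(x_k,R))$ that contains $x_{k-t}$. It is an open interval disjoint from $\partial M$. Define $a(R)$ as the least $t\in\{1,\dots,k\}$ such that
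\[
T_t(R)\text{ contains a critical point,}\quad\text{or}\quad |T_1(R)|+\dots+|T_t(R)|>4|M|.
\]
If there is no such $t$, put $a(R)=k+1$ and say that $R$ is {\em regular at time $k$}. The function $a$ is nonincreasing. For $t<a(R)$, the map $F^t$ has a diffeomorphic inverse branch $\varphi_t:B(x_k,R)\to T_t(R)$.

\begin{lemma}\label{lem:koebe}
Let $0\le t<a(R)$ and $0<\sigma\le1/4$. Then:
\begin{itemize}
\item[(a)] $\varphi_t$ has distortion at most $C$ on $B(x_k,R/2)$.
\item[(b)] Both components of $T_t(R/2)\setminus T_t(\sigma R)$ have length at least $|T_t(\sigma R)|/(C\sigma)$. In particular $|T_t(\sigma R)|\le C\sigma$.
\item[(c)] $\log|\varphi_t'|$ varies by at most $Cn\sigma$ on $B(x_k,\sigma R)$.
\end{itemize}
\end{lemma}
\begin{proof}
Item (a) is the Koebe principle, and it implies (b). By (b), for $1\le j\le t$ we have $|T_j(\sigma R)|\le C\sigma\, d(y)$ for all $y\in T_j(\sigma R)$. So $\log|F'|$ varies by at most $C\sigma$ on $T_j(\sigma R)$. Summing over $j$ gives (c).
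\end{proof}

We call $\Theta$ {\em small} if $0<\Theta\le c_0/n^2$, where $c_0$ is sufficiently small for the arguments below. The next lemma says that a pullback which meets itself after a short delay follows an almost affine periodic branch. It therefore stays short and avoids the critical points.

\begin{lemma}\label{lem:periodic}
Let $\Theta$ be small and $B(x_k,\rho/\Theta^2)\subseteq M$. Suppose that $T_t(\rho)\cap T_{t+p}(\rho)\ne\emptyset$, where $t\ge1$, $t+p\le k$ and $1\le p<a(\rho/\Theta^2)$. Then $T_1(\rho),\dots,T_t(\rho)$ contain no critical point, and their total length is less than $|M|$.
\end{lemma}
\begin{proof}
Write $T_i=T_i(\rho)$, $R=\rho/\Theta$, $B=B(x_k,R)$ and $h=\varphi_p$. Applying iterates of $F$, we get $T_i\cap T_{i+p}\ne\emptyset$ for $0\le i\le t$. The case $i=0$ gives $y,y'\in T_0$ with $h(y)=y'$. By Lemma \ref{lem:koebe}(c), $\log|h'|$ varies by at most $1/(10n)$ on $B$. So either $|h'|\ge1+1/(2n)$ on $B$, or $|h'|\le1+1/n$ on $B$.

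In the first case $h(B)$ contains $B(y',(1+\frac1{2n})(R-\rho))$, which contains $\overline B$. Then $F^p$ is a contraction of $\overline B$ into itself, so $x_k$ converges to an attracting cycle. This contradicts $x\in X$.

Hence $|h(z)-x_k|\le(1+1/n)|z-x_k|+3\rho$ for $z\in B$. Put $B'=B(x_k,5\rho)$, which contains $T_0$ and $T_p=h(T_0)$. For all $j\le n$ the iterate $h^j$ is defined on $B'$, and
\[
h^j(B')\subseteq B(x_k,20n\rho)\subseteq B.
\]
The interval $h^j(B')$ is a component of $F^{-jp}(B')$.

We claim that $T_{(j+1)p}=h^{j+1}(T_0)$ whenever $0\le jp\le t$. Assume inductively that $T_{jp}=h^j(T_0)$. The interval $T_{(j+1)p}$ is a component of $F^{-jp}(T_p)$, and it meets $T_{jp}\subseteq h^j(B')$. So it lies in $h^j(B')$ and equals $h^j(T_p)$. This proves the claim.

Write $i\in\{1,\dots,t\}$ as $i=jp+i'$ with $1\le i'\le p$. By the claim, $T_i=\varphi_{i'}(T_{jp})\subseteq T_{i'}(R)$. This interval contains no critical point, and its length is at most $C\Theta$ by Lemma \ref{lem:koebe}(b). The total length is at most $Cn\Theta<|M|$.
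\end{proof}

\subsection{Links and barriers}
Let $c$ be a critical point with $B(c,r)\subseteq M$. A {\em link} $(c,r)\to(w,r')$ of time $s\ge1$ is an iterate $F^s$ such that
\[
F^s(B(c,r))\subseteq B(w,r')\quad\text{and}\quad |DF^s(y)|\le\frac{r'\,|y-c|}{r^2}\quad\text{for }y\in B(c,r).
\]
A link remains a link if $r$ is decreased. By the chain rule, links $(c,r)\to(c',r')$ and $(c',r')\to(w,r'')$ compose to a link $(c,r)\to(w,r'')$, and their times add.

Fix an integer $\nu\le C\log n$ with
\[
\nu\ge3+(N'+2)(1+\log_2n)\qquad\text{and}\qquad\nu\ge3\lceil3\log_2n\rceil+1 .
\]
The following lemma starts from a long range of scales around $x_k$. Either one of them is regular, or we find a shorter range of scales around a critical point, at an earlier time.

\begin{lemma}\label{lem:step}
Let $\Theta$ be small, $\Lambda=\Theta^{-\nu}$ and $L=\Theta^{-1/(2\ell)}$. Suppose that $k\le n$, $x_k\in B(w,b)$ and $B(w,\Lambda b)\subseteq M$. Then one of the following holds:
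\begin{itemize}
\item[(i)] The radius $b/\Theta$ is regular at time $k$.
\item[(ii)] There are $s\in\{1,\dots,k\}$, a critical point $c\in X$ and $r>0$ such that $x_{k-s}\in B(c,r)$, $B(c,Lr)\subseteq M$, and $F^s$ is a link $(c,Lr)\to(w,\Lambda b)$.
\end{itemize}
\end{lemma}
\begin{proof}
For $0\le i<\nu$ put $\rho_i=b\Theta^{-i}$ and $a_i=a(\rho_i)$. Note that $\rho_i\le\Theta\Lambda b$, so $B(x_k,\rho_i)\subseteq B(w,\Lambda b)$.

{\em Step 1: two consecutive $a_i$ are equal.} Otherwise $n\ge k\ge a_1>a_2>\dots>a_{\nu-1}\ge1$. By the choice of $\nu$, there is $i\ge1$ with $a_i<2a_*$, where $a_*=a_{i+N'+2}$. Consider the indices $j$ with $i\le j\le i+N'$. For each of them, $a_*\le a(\rho_j/\Theta^2)$.

Suppose that $T_{a_j}(\rho_j)$ contains no critical point for one such $j$. Let $t_0$ be least with $|T_1(\rho_j)|+\dots+|T_{t_0}(\rho_j)|\ge|M|$. The intervals $T_t(\rho_j)$, $t_0\le t\le a_j$, have total length greater than $3|M|$, so three of them share a point. Two of these have indices $t\ge t_0$ and $t+p$ with $1\le p\le a_j/2<a_*$. This contradicts the length bound in Lemma \ref{lem:periodic}.

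Thus each of the $N'+1$ intervals $T_{a_j}(\rho_j)$ contains a critical point. Two of them, with indices $j'<j$, contain the same one. It lies in both $T_{a_j}(\rho_j)$ and $T_{a_{j'}}(\rho_j)$, and $p=a_{j'}-a_j$ satisfies $1\le p<a_*$. Lemma \ref{lem:periodic} with $t=a_j$ says that $T_{a_j}(\rho_j)$ contains no critical point, again a contradiction.

{\em Step 2: construction of the link.} Choose $i$ with $a_i=a_{i+1}=s$, and put $\rho=\rho_i$ and $R=\rho_{i+1}$. If $s=k+1$, then (i) holds because $R\ge b/\Theta$. Assume $s\le k$. By Lemma \ref{lem:koebe}(b),
\[
|T_1(\rho)|+\dots+|T_s(\rho)|\le Cn\Theta+|M|\le4|M|.
\]
Hence $V=T_s(\rho)$ contains a critical point $c$. Put $r=|V|$, so that $x_{k-s}\in B(c,r)$, and let $V'=B(c,Lr)\cap M$. By \eqref{eq:doubling},
\[
|F(V')|\le C\,\Theta^{-1/2}\,|T_{s-1}(\rho)| .
\]
Since $F(V')$ meets $T_{s-1}(\rho)$, Lemma \ref{lem:koebe}(b) gives $F(V')\subseteq T_{s-1}(R/2)$. In particular $V'$ is disjoint from $\partial M$, so $V'=B(c,Lr)$. It follows that $c$ is within $r\le|M|/L$ of the compact set $X$. There are finitely many critical points, so $c\in X$ if $c_0$ is small enough.

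We have $F^s(V')\subseteq B(x_k,R/2)\subseteq B(w,\Lambda b)$. Finally, \eqref{eq:fold} and Lemma \ref{lem:koebe}(a) give, for $y\in V'$,
\[
|DF^s(y)|\le\frac{C\,|F^s(V')|\,|y-c|}{(Lr)^2}\le\frac{CR\,|y-c|}{(Lr)^2}\le\frac{\Lambda b\,|y-c|}{(Lr)^2}.
\]
This proves (ii).
\end{proof}

We say that $b>0$ is a {\em $\Lambda$-barrier} for the critical point $c$ if there is no link $(c,b)\to(c,\Lambda b)$ of time at most $n$. Controlling returns to a critical point through the absence of attracting cycles is an idea used in \cite{Przytycki,LPS}. We combine it with the classical counting bound for sets with distinct subset sums.

\begin{lemma}\label{lem:barrier}
Let $c\in X$ be a critical point, $\Lambda\ge8$ and $B(c,\Lambda^\nu r)\subseteq M$. Then $c$ has a $\Lambda$-barrier $b$ with $r\le b$ and $\Lambda b\le\Lambda^\nu r$.
\end{lemma}
\begin{proof}
Let $m=\lceil3\log_2n\rceil$, $b_i=\Lambda^{3i}r$, $\beta_i=b_i/(2\Lambda)$ and $Y_i=B(c,\beta_i/4)$. Suppose that none of $b_1,\dots,b_m$ is a barrier. Let $G_i=F^{s_i}$ be a link $(c,b_i)\to(c,\Lambda b_i)$ with $1\le s_i\le n$.

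On the closure of $B(c,\beta_i)$ we have $|G_i'|\le1/2$. If $|G_i(c)-c|\le\beta_i/2$, then $G_i$ contracts this closed interval into itself, contradicting $c\in X$. So $|G_i(c)-c|>\beta_i/2$, and $G_i(Y_i)$ is disjoint from $Y_i$. Since $B(c,\Lambda b_i)\subseteq Y_{i+1}$, we obtain
\[
G_i(Y_i)\subseteq Y_{i+1}\setminus Y_i\qquad(1\le i\le m).
\]
For $A\subseteq\{1,\dots,m\}$ put $s(A)=\sum_{i\in A}s_i$. If $A\neq\emptyset$, apply the maps $G_i$, $i\in A$, to $c$ in increasing order of $i$. This shows that
\[
F^{s(A)}(c)\in Y_{\max A+1}\setminus Y_{\max A}.
\]
So $s(A)$ determines $\max A$. If two different sets had the same sum, removing their common elements would give two disjoint nonempty sets with the same sum, and hence the same maximum. Therefore the $2^m$ sums are distinct, and
\[
2^m\le mn+1\le m2^{m/3}+1 .
\]
This is false, since $m\ge3$.
\end{proof}

\subsection{Proof of Theorem \ref{th:derivative}}
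Define small numbers
\[
\Theta_N=c_0\epsilon/n^2,\qquad\Theta_m=\Theta_{m+1}^{\,2\ell\nu^2}\quad(0\le m<N),
\]
and put $\Lambda_m=\Theta_m^{-\nu}$ and $L_m=\Theta_m^{-1/(2\ell)}$. They are chosen so that
\begin{equation}\label{eq:scales}
L_m=\Lambda_{m+1}^{\nu}\quad(0\le m<N),\qquad\log\Lambda_0\le C\log^{2N+1}n\cdot\log(n/\epsilon).
\end{equation}

{\em The exceptional set.} Call $x\in X$ {\em exceptional} if there are $k\le n$, a critical point $c$ and a radius $R$, regular at time $k$, such that $|x_k-c|\le\Theta_NR$. In that case let $W$ be the maximal interval containing $x$ on which $DF^k\ne0$. It contains $T_k(R)$ and exactly one preimage $z$ of $c$ under $F^k$. By Lemma \ref{lem:koebe}(a), $|x-z|\le C\Theta_N|W|$. For fixed $k$, the intervals $W$ are disjoint. Summing over $W$, $c$ and $k$, we see that the exceptional points lie in a set of measure at most $Cn\Theta_N\le\epsilon$.

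Fix from now on a point $x\in X$ that is not exceptional.

{\em Stacks.} A {\em stack at time $k$}, where $0\le k\le n$, is a list $(\zeta_1,b_1),\dots,(\zeta_m,b_m)$ with $m\ge1$ such that:
\begin{enumerate}
\item The $\zeta_i$ are distinct critical points in $X$. In particular $m\le N$.
\item Each $b_i$ is a $\Lambda_i$-barrier for $\zeta_i$, and $B(\zeta_i,\Lambda_ib_i)\subseteq M$.
\item There are links $(\zeta_{i+1},\Lambda_{i+1}b_{i+1})\to(\zeta_i,\Lambda_ib_i)$, $1\le i<m$, whose times add up to at most $n-k$.
\item $x_k\in B(\zeta_m,b_m)$.
\end{enumerate}
We claim that no stack exists. It is enough to show that a stack at time $k$ produces one at an earlier time.

Apply Lemma \ref{lem:step} with $w=\zeta_m$, $b=b_m$ and $\Theta=\Theta_m$. Alternative (i) would make $x$ exceptional, because $\Theta_m\le\Theta_N$. So (ii) gives $s$, $c$ and $r$, with $x_{k-s}\in B(c,r)$, and a link $(c,L_mr)\to(\zeta_m,\Lambda_mb_m)$ of time $s$. There are two cases.
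\begin{itemize}
\item Suppose $c=\zeta_i$ for some $i$. Composing links gives a link $(\zeta_i,L_mr)\to(\zeta_i,\Lambda_ib_i)$ of time at most $s+n-k\le n$. As $b_i$ is a barrier, we must have $L_mr<b_i$. Thus $x_{k-s}\in B(\zeta_i,b_i)$, and the first $i$ entries form a stack at time $k-s$.
\item Suppose $c$ is not in the list, so that $m<N$. By Lemma \ref{lem:barrier} and \eqref{eq:scales}, $c$ has a $\Lambda_{m+1}$-barrier $b\ge r$ with $\Lambda_{m+1}b\le L_mr$. Appending $(c,b)$ gives a stack at time $k-s$.
\end{itemize}
This proves the claim.

{\em Conclusion.} Let $c_1$ be the distance from $I$ to $\partial M$, and put $b_0=c_1/\Lambda_0$. For any $k\le n$, apply Lemma \ref{lem:step} with $w=x_k$, $b=b_0$ and $\Theta=\Theta_0$. If (ii) held, then $N\ge1$, and Lemma \ref{lem:barrier} would give a stack with one entry, as in the second case above. So (i) holds, and in particular $b_0$ is regular at time $k$.

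For $0\le j\le k$, the branch $\varphi_{k-j}$ maps $B(x_k,b_0/2)$ into $M$ with distortion at most $C$. Therefore
\[
|DF^{k-j}(x_j)|=\frac1{|\varphi_{k-j}'(x_k)|}\ge\frac{b_0}{C|M|}.
\]
The theorem follows from \eqref{eq:scales}. \qed

\subsection{Proof of Theorem \ref{th:main}}
Write $D_{j,k}=|DF^{k-j}(x_j)|$ and $\mu=1+D_{0,n}$. For item 1, Theorem \ref{th:derivative} lets us assume that $D_{j,k}\ge\eta$ for $0\le j\le k\le n$, where $\eta\le1$ is the bound given there. The chain rule $D_{0,n}=D_{0,j}D_{j,k}D_{k,n}$ then yields
\begin{equation}\label{eq:upper}
D_{j,k}\le\mu/\eta^2 .
\end{equation}
Since $|F'(x_j)|\ge\eta$ for $j<n$, there is $c_2\in(0,1]$ such that
\begin{equation}\label{eq:linear}
|y-x_j|\le c_2\eta/n\quad\Longrightarrow\quad|F'(y)/F'(x_j)-1|\le1/n\qquad(j<n).
\end{equation}
We also take $c_2$ so small that $F=\log\circ f\circ\exp$ within distance $c_2$ of $I$. Put $K=6n^2/(c_2\eta^3)$, which has the required size.

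{\em Compatibility.} By \eqref{eq:upper},
\[
(1+D_{0,k})(1+D_{k,n})=\mu+D_{0,k}+D_{k,n}\le3\mu/\eta^2\le K\mu .
\]

{\em Forward stability.} Let $u\le1/(K\mu)$ and $e_k=\hat x_k-x_k$. Suppose that $k\le n$ and $|e_j|\le c_2\eta/n$ for all $j<k$. By \eqref{eq:linear}, $|e_{j+1}|\le(1+1/n)|F'(x_j)||e_j|+u$ for these $j$, and $|e_0|\le u$. Hence
\[
|e_k|\le3u\sum_{j=0}^kD_{j,k}\le\frac{6n\mu u}{\eta^2}\le\frac{c_2\eta}n .
\]
By induction this holds for all $k\le n$. In particular the computed orbit stays in the domain, and $|e_n|\le K\mu u$.

{\em Amenability.} If $|y-x|<1/(K\mu)$, the exact orbit of $y$ is a computed orbit of $x$ with error $1/(K\mu)$. By the previous paragraph and \eqref{eq:linear}, it is defined up to time $n$ and $|DF^n(y)|\le3D_{0,n}$. This proves item 1.

For item 2, let $x$ converge to an attracting cycle. There are $\delta>0$, $\lambda<1$ and $A\ge1$, depending on $x$, such that
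\[
\prod_{i=j}^{k-1}\ \sup_{B(x_i,\delta)}|F'|\le A\lambda^{k-j}\qquad(0\le j\le k).
\]
We may take $\delta\le c_2$. The same induction gives $|e_k|\le Au/(1-\lambda)$ for all $k$, as long as this bound is less than $\delta$. All the derivatives that occur in Definition \ref{def:main} are then at most $A$. So one constant $K$ works for all $n$.

The last assertion follows from item 2, item 1 with $\epsilon=n^{-2}$, and the Borel--Cantelli lemma. \qed

\subsection{Proof of Theorem \ref{th:lower}}\label{sec:prooflower}
We use the notation of Section \ref{sec:quadratic}. Since $I\subseteq[1,5]$, the relative distance is comparable to the usual one, and $\kappa(f^n,x+3)$ is comparable to $|DQ^n(x)|$. So we work with $Q$ on $J_0$. Constants $c,C>0$ do not depend on $k$ or $x$.

We use two standard facts \cite[Chapter IV]{MS}.
\begin{itemize}
\item Suppose that an iterate of $Q$ maps an interval diffeomorphically onto an open interval $V$. Let $V'$ be obtained by adding an interval of length $\xi|V|$ on each side of $V$. If $V'\setminus V$ misses the critical orbit, then the branch extends diffeomorphically onto $V'$. Since $Q$ has negative Schwarzian derivative, the original branch then has distortion at most $(1+1/\xi)^2$.
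\item The orbit of $\partial J_k$ never enters $\inter J_k$. Hence the points whose orbit enters $\inter J_k$ form a union of disjoint open intervals, the {\em entry domains}. On each of them the first entry time $\tau_k\ge0$ is constant, and $Q^{\tau_k}$ is a diffeomorphism onto $\inter J_k$.
\end{itemize}

{\em Step 1: geometry.} We show by induction on $k$ that
\begin{equation}\label{eq:H}
\begin{gathered}
\text{the entry branches to $J_k$ have distortion at most $1.01$,}\\
\text{and the critical orbit misses $2J_k\setminus\inter J_k$.}
\end{gathered}
\end{equation}
This is trivial for $k=0$. Assume it for $k$. Write $g=g_k$, $p=p_k$ and $g(0)=-w$, and let $J=[-b,b]$ be the rescaled copy of $J_{k+1}$.

The map $Q^{q_k-1}$ is an entry branch on $Q(\inter J_k)$. So $g(x)=h(x^2)$, where $(1+w)/1.01\le h'\le1.01(1+w)$. From $g(w)=g^2(0)>0$ we get $w(1+w)>0.99$, so $w>0.6$. Then $1-g(x)\ge1.5(1-x)$ on $[0,1]$, and \eqref{eq:kneading} gives $1-w\le1.5^{\,2-p}$. For large $P$ it follows that
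\[
1.97\le h'\le2.02,\qquad3.9|x|\le|g'(x)|\le4.1|x| .
\]
Thus $g$ has a fixed point $-\alpha$ with $0.49<\alpha<0.51$, and $|g'|\ge1.9$ outside $A=(-\alpha,\alpha)$.

No $g^i(J)$ contains $\pm\alpha$, since otherwise $p\ge3$ intervals with disjoint interiors would all contain $-\alpha$. So $J\subset A$. For $0<i<p$, the point $g^{i+1}(0)$ is positive or lies in $J$, whereas $g(A)=[-w,-\alpha)$. Hence $g^i(0)\notin A$, and so $g^i(J)\cap A=\emptyset$. Consequently
\[
2b\ge|g^p(J)|\ge1.9^{\,p}\,b^2,\qquad\text{that is,}\qquad b\le2\cdot1.9^{-p}.
\]
The critical orbit meets $A$ only in $\inter J$. For large $P$, the first fact above gives \eqref{eq:H} for $k+1$.

We record three more estimates. First, the fixed point of $g^p$ in $\partial J$ is repelling, so $4.1^{\,p}b\ge1$ and $b\ge5^{-p}$. Together with the upper bound on $b$, this gives
\begin{equation}\label{eq:size}
ck^2\log k\le\log(1/|J_k|)\le Ck^2\log k\qquad(k\ge2).
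\end{equation}
Second, $0.49\le1-g^{p-1}(w)\le4.1^{\,p-1}(1-w)$. The critical orbit of $g$ lies in $[-w,w]$, so it stays at distance at least $5^{-p}$ from $\pm1$. Third, every first entry branch of $g$ to $\inter J$ extends to a diffeomorphism from a subinterval of $[-1,1]$ onto $A$. The extension has distortion at most $9$ over the middle half of $A$, so its derivative there is at least $1/40$ in absolute value. By the chain rule,
\begin{equation}\label{eq:entryder}
|DQ^{\tau_k}|\ge40^{-k}\quad\text{on every entry domain to }J_k .
\end{equation}

{\em Step 2: entry times.} For $1\le i\le p$, let $H_i$ be the first entry domain of $g$ to $\inter J$ that contains $g^i(0)$. We call these intervals {\em holes}. Thus $H_p=\inter J$, and $g^{p-i}$ maps $H_i$ diffeomorphically onto $H_p$. Recall that $|g'|<5$, and that $p_{k+1}\le2p_k$ for large $P$. Step 1, applied to $g_k$ and $g_{k+1}$, shows that each hole has length at least $e^{-Cp}$. It also shows that the critical orbit of $g$ lies in the holes, at distance at least $e^{-Cp}$ from their endpoints.

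Call the nondegenerate components of $[-1,1]\setminus\bigcup_iH_i$ {\em bridges}. There are at most $p+1$ of them. The endpoints of the holes, together with $\pm1$, form a forward invariant set. So $g$ maps each bridge monotonically onto a union of bridges and holes, up to finitely many points.

For every bridge $V$, one of $g(V),\dots,g^{p+1}(V)$ contains a hole. Otherwise they are all bridges, and an iterate of $g$ maps some bridge homeomorphically onto itself, which produces a cycle that is not repelling. Hence $V$ contains an interval of length at least $e^{-Cp}$ that falls into a hole within $p+1$ steps.

Now consider the points of a given entry domain to $J_k$ which, after entering, visit a given finite sequence of bridges under $g$. Up to endpoints, they form an interval that an iterate of $Q$ maps diffeomorphically onto the last bridge, in the rescaled coordinate. By \eqref{eq:H} and the estimate above, the critical orbit is at distance at least $e^{-Cp}$ from that bridge. So this branch has distortion at most $e^{Cp}$. A proportion at least $e^{-Cp}$ of these points therefore falls into a hole during the next $p+1$ steps of $g$. From a hole, a point reaches $\inter J$ in fewer than $p$ steps.

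Repeating this estimate shows that almost every point that enters $\inter J_k$ also enters $\inter J_{k+1}$, and that, for a larger constant $C$,
\[
\bigl|\{x\in J_0:\ \tau_{k+1}(x)-\tau_k(x)>q_ke^{Cp_k}\}\bigr|\le e^{-p_k}|J_0| .
\]
Both $p_k$ and $\log q_k$ are $O(k\log k)$. By the Borel--Cantelli lemma, almost every $x\in J_0$ satisfies
\begin{equation}\label{eq:time}
\tau_k(x)\le\exp(Ck\log k)\quad\text{for all large }k .
\end{equation}

{\em Step 3: failure of amenability.} Let $t_k$ be the largest integer with $9^{t_k}\le1/|J_k|$. By \eqref{eq:size}, it is comparable to $k^2\log k$ for large $k$. The map $g_k^t$ has at most $2^t$ monotone pieces, so $\int_{-1}^1|Dg_k^t|\le2^{t+1}$ and
\[
\bigl|\{z\in[-1,1]:\ |Dg_k^{t}(z)|>3^t\}\bigr|\le2\,(2/3)^t .
\]
Put $n_k=\tau_k(x)+t_kq_k$ and $\Delta_k=|DQ^{\tau_k(x)}(x)|$. By \eqref{eq:H} and the Borel--Cantelli lemma, almost every $x$ satisfies $|DQ^{n_k}(x)|\le3^{t_k}\Delta_k$ for all large $k$. By \eqref{eq:entryder}, also $3^{t_k}\Delta_k\ge1$ for large $k$. Hence
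\[
\mu(f^{n_k},x+3)\le C\,3^{t_k}\Delta_k .
\]

Let $y$ be the endpoint of the entry domain of $x$ that $Q^{\tau_k(x)}$ sends to the fixed point of $Q^{q_k}$ in $\partial J_k$. That fixed point has multiplier $g_k'(1)\ge3.9$. By \eqref{eq:H},
\[
|x-y|\le\frac{1.01\,|J_k|}{\Delta_k},\qquad|DQ^{n_k}(y)|\ge\frac{3.9^{\,t_k}\Delta_k}{1.01}.
\]
It follows that
\[
\dist(x+3,y+3)\,\mu(f^{n_k},x+3)\le C\,3^{-t_k},\qquad
\frac{\mu(f^{n_k},y+3)}{\mu(f^{n_k},x+3)}\ge\frac{1.3^{\,t_k}}C .
\]
So $K$-amenability of $f^{n_k}$ at $x+3$ requires $K\ge1.3^{\,t_k}/C$, and this is at least $\exp(ck^2\log k)$ for large $k$. Finally, $n_k\to\infty$, and $\log n_k\le Ck\log k$ by \eqref{eq:time}. Therefore $\log^2n_k/\log\log n_k\le Ck^2\log k$ for large $k$, and the theorem follows. \qed

\end{document}
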